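\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Sp}{{\mathbb{S}}}
\newcommand{\CC}{{\mathcal{C}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\begin{document}
\title[Extremals of a delay variational problem]{Sharp dimension and index bounds for the extremals of a semiconvex delay variational problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the criterion $\int_0^T F(t,x_t,x'(t))dt$ in $\R^n$, with a delay on a segment of length $r<T$ and with fixed history and endpoint, when $F(t,\phi,v)$ has a continuous Hessian in $(\phi,v)$ bounded below by $|v|^2-k^2\Vert\phi\Vert_\infty^2$. We find an explicit integer $m=m(k,r,T)$ such that the solutions of the Euler-Lagrange equation form a set of Hausdorff dimension at most $nm$, and have Morse index plus nullity at most $nm$. Both bounds are attained for all values of the parameters. Indeed, every nonempty closed subset of $\R^{nm}$ is, up to a linear embedding, the set of minimizers for a smooth time-dependent Lagrangian of this class.
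\end{abstract}
\maketitle
{\bf MSC2020:} 49K21, 34K10, 58E05, 26D10.

\section{Introduction}
Let $0<r<T$, $\psi\in C^0([-r,0],\R^n)$, $\zeta\in\R^n$, and let $F$ be a real function on $[0,T]\times C^0([-r,0],\R^n)\times\R^n$. Our subject is the problem
\[
(P)
\left\{
\begin{array}{cl}
{\rm Minimize} & J(x) := \int_0^T F(t,x_t, x'(t)) dt\\
{\rm over} & x \in C^0([- r,T], \R^n) \mbox{ of class } C^1 \mbox{ on } [0,T]\\
{\rm with} & x_0 = \psi,\ x(T) = \zeta,
\end{array}
\right.
\]
in which $x_t(\theta):=x(t+\theta)$ for $-r\le\theta\le0$. Blot and Kon\'e \cite{BK} proved that its solutions satisfy an Euler-Lagrange equation which contains both a delay and an advance. We call the admissible solutions of this equation the extremals.
\vskip1mm
We ask how far this necessary condition can be strengthened. When is it sufficient, and otherwise how much freedom does it leave? We answer for the Lagrangians whose Hessian in the last two variables is bounded below by $|v|^2-k^2\Vert\phi\Vert^2$, where $\Vert\cdot\Vert$ is the uniform norm. Without delay the answer is classical. An extremal is determined by its initial velocity, and its Morse index plus nullity is at most $n$ times the number of points $\pi/k,2\pi/k,\dots$ in $(0,T]$ (Sturm comparison, see \cite{Mo}).

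With a delay, we show that these points must be replaced by another explicit arithmetic progression, of step
$$\frac1k\Big(\pi+\rho-4\arctan\frac\rho2\Big),\qquad \rho=\min\{kr,2\}.$$
If exactly $m$ of its terms are smaller than $T$, then index plus nullity is at most $nm$, and the set of extremals embeds locally into $\R^{nm}$. Conversely, smooth time-dependent Lagrangians of this class realize the index $nm$, and realize every nonempty closed subset of $\R^{nm}$ as the set of global minimizers. So, however small the delay is, no necessary condition valid for the whole class can leave fewer than $nm$ parameters, a number which grows linearly with $T$.
\vskip1mm
For a pointwise delay, necessary conditions are given in \cite{Hu}. Palm and Schmitendorf \cite{PS} added conjugate-point conditions and showed that they are not sufficient in general. Sobolev constants are used in \cite{MYLZ} to prove nondegeneracy for periodic equations with a deviating argument. The nullity is bounded in \cite{Fr} for Hamiltonian equations whose nonlocal term involves finitely many averages. We know of no earlier sharp bound on the index or on the dimension of the set of extremals for $(P)$.

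Our method is closest to the zigzag theorem for scalar sequences \cite{CFPTT}, and to the computation of Bernstein numbers of Sobolev embeddings \cite{LM}. When $n=1$, such arguments and the crude estimate $\Vert h_t\Vert\le\max|h|$ give the progression $2/k,4/k,\dots$, which ignores $r$ and has the constant of Krein's eigenvalue bound for strings \cite{Kr}. The exact answer needs a vector-valued zigzag lemma with unequal heights, and a sharp inequality for the sliding maximum.
\vskip1mm
The paper is arranged as follows. Section 2 fixes the notation and collects classical tools. Section 3 contains the statements and some comments. In Section 4 we prove the inequality for the sliding maximum. In Section 5 we build a nonnegative quadratic criterion with a kernel of dimension $nm$. The main results are proven in Section 6.

\section{Notation and recalled results}
The space $\R^n$ carries the Euclidean norm $|\cdot|$ and is identified with its dual. The space $\CC:=C^0([-r,0],\R^n)$ carries the norm $\Vert\phi\Vert:=\max|\phi|$. The unit sphere of $\R^{d+1}$ is $\Sp^d$.

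As in \cite{BK}, $\mathfrak X$ is the space of the $x\in C^0([-r,T],\R^n)$ which are $C^1$ on $[0,T]$, normed by $\max|x|+\max_{[0,T]}|x'|$, and
$$\mathfrak A:=\{x\in\mathfrak X:x_0=\psi,\ x(T)=\zeta\},\qquad \mathfrak V:=\{h\in\mathfrak X:h_0=0,\ h(T)=0\}.$$
The space $\mathfrak V$ is dense in $\mathfrak H:=H^1_0((0,T),\R^n)$, which we norm by $\Vert h'\Vert_{L^2}$ and whose elements we extend by zero.
\vskip1mm
We write $DF=(D_2F,D_3F)$ for the Fr\'echet differential of $F$ in $(\phi,v)$, and $[t]$ for the argument $(t,x_t,x'(t))$. When $F$ and $DF$ are continuous, $J$ is of class $C^1$ on $\mathfrak X$ and
\begin{equation}\label{eq21}
DJ(x)\cdot h=\int_0^T DF[t]\cdot(h_t,h'(t))\,dt\qquad(x\in\mathfrak A,\ h\in\mathfrak V),
\end{equation}
by \cite[Lemma 5.3]{BK}. We set
$$\mathfrak E:=\{x\in\mathfrak A: DJ(x)\cdot h=0\mbox{ for all }h\in\mathfrak V\}.$$
The integration by parts in \cite[Section 6]{BK} shows that $\mathfrak E$ is the set of extremals, that is, of the $x\in\mathfrak A$ such that
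$$\frac d{dt}\Big(D_3F[t]-\int_t^{\min\{t+r,T\}}\mathcal R_n(D_2F[s])(t-s)\,ds\Big)=\mathcal R_n(D_2F[t])(0).$$
Here $\mathcal R_n$ is the Riesz representation by functions of bounded variation. We shall rather regard an element of $\CC^*$ as an $\R^n$-valued measure on $\R$ carried by $[-r,0]$, and use the following form of the lemma of du Bois-Reymond.

\begin{lemma}\label{lem21}
Let $L:[0,T]\to\CC^*$ be Bochner integrable, and let $\nu(E):=\int_0^TL(t)(E-t)\,dt$ for Borel sets $E$. Let $p\in L^1((0,T),\R^n)$ satisfy
$$\int_0^T\big(p(t)\cdot g'(t)+L(t)\cdot g_t\big)dt=0\quad\mbox{for all }g\in\mathfrak V.$$
Then $t\mapsto\nu((0,t])$ is continuous, and $p(t)-\nu((0,t])$ is a.e. equal to a constant.
\end{lemma}
\begin{proof}
Since $\int_0^TL(t)\cdot g_t\,dt=\int g\cdot d\nu$, we have $p'=\nu$ as distributions on $(0,T)$. Outside a null set of times, the values of $L$ lie in the norm closure of a sequence of measures. Their atoms therefore lie in one countable set. Hence, for each $s$, $L(t)(\{s-t\})=0$ for a.e. $t$, and $\nu$ has no atom.
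\end{proof}

The next lemma combines Finsler's lemma with the Cholesky factorization. We say that a quadratic form has band $b$ when its matrix entries of indices $(i,j)$ vanish for $|i-j|>b$.

\begin{lemma}\label{lem22}
Let $R$ and $S$ be quadratic forms of band $b$ on $\R^d$. Assume that $S\ge0$ and that $R$ is positive definite on $\ker S$. Then there is $\mu>0$ such that $R+\mu S=\sum_{\alpha=1}^d\lambda_\alpha^2$, where each linear form $\lambda_\alpha$ involves at most $b+1$ consecutive coordinates.
\end{lemma}
\begin{proof}
The form $S$ is positive on the compact set $\{w\in\Sp^{d-1}:R(w)\le0\}$, so $R+\mu S$ is positive definite for large $\mu$. Completing the square in $w_1$ gives a form $\lambda_1$ in $w_1,\dots,w_{b+1}$, and leaves a positive definite form of band $b$ in $w_2,\dots,w_d$. We conclude by induction.
\end{proof}

We also use the Borsuk-Ulam theorem: every continuous odd map from $\Sp^d$ into $\R^d$ has a zero.

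\section{The main results}
We fix $k>0$ and list our assumptions. The first one gathers the three assumptions of \cite{BK}.
\begin{itemize}
\item[(H1)] $F$ is continuous, and $DF$ exists and is continuous on $[0,T]\times\CC\times\R^n$.
\item[(H2)] For all $t\in[0,T]$ and all $(\phi,v)$, $(\bar\phi,\bar v)$ in $\CC\times\R^n$,
$$\big(DF(t,\phi,v)-DF(t,\bar\phi,\bar v)\big)\cdot(\phi-\bar\phi,v-\bar v)\ge|v-\bar v|^2-k^2\Vert\phi-\bar\phi\Vert^2.$$
\item[(H3)] The second differential $D^2F$ in $(\phi,v)$ exists and is continuous on $[0,T]\times\CC\times\R^n$.
\end{itemize}
Under (H3), assumption (H2) is the bound on the Hessian stated in the introduction. If $D^2F$ is bounded and $F$ is uniformly convex in $v$, a positive multiple of $F$ satisfies it for some $k$. Under (H3), the second variation at $x\in\mathfrak A$ is
$$Q_x(h,g):=\int_0^TD^2F[t]\big((h_t,h'(t)),(g_t,g'(t))\big)dt\qquad(h,g\in\mathfrak H).$$
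We define
\begin{equation}\label{eq31}
\left.
\begin{array}{ll}
\tau:=\frac1k\big(\pi+\rho_1-2\arctan\frac{\rho_1}2-\arctan\rho_1\big),&\rho_1:=\min\{kr,\sqrt2\},\\[2mm]
\ell:=\frac1k\big(\pi+\rho_2-4\arctan\frac{\rho_2}2\big),&\rho_2:=\min\{kr,2\},
\end{array}
\right\}
\end{equation}
\begin{equation}\label{eq32}
T_j=T_j(k,r):=\tau+(j-1)\ell,\qquad m:=\#\{j\ge1:T_j<T\}.
\end{equation}

\begin{theorem}\label{th31}
Under (H1, H2) the following assertions hold for all $\psi$ and $\zeta$.
\begin{itemize}
\item[(i)] If $T\le\tau$, then $J$ is strictly convex on $\mathfrak A$. Hence an extremal, if there is one, is the unique solution of $(P)$.
\item[(ii)] No injective map from $\Sp^{nm}$ into $\mathfrak E$ is continuous for the uniform distance. In particular $\mathfrak E$ contains no topological ball of dimension $nm+1$.
\end{itemize}
Under (H1, H2, H3) we have in addition:
\begin{itemize}
\item[(iii)] For $x\in\mathfrak A$, every subspace of $\mathfrak V$ on which $Q_x(h,h)\le0$ has dimension at most $nm$. Thus Morse index plus nullity is at most $nm$.
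\item[(iv)] Each $x\in\mathfrak E$ has a neighborhood $U$ in $\mathfrak X$ such that $\mathfrak E\cap U$, with the uniform distance, is bi-Lipschitz equivalent to a subset of $\R^{nm}$. For this distance the Hausdorff dimension of $\mathfrak E$ is at most $nm$.
\end{itemize}
\end{theorem}

The examples which show that these bounds are exact have the form
\begin{equation}\label{eq33}
F(t,\phi,v)=\tfrac12|v|^2-V(t,\phi).
\end{equation}

\begin{theorem}\label{th32}
Let $n\ge1$, $k>0$ and $0<r<T$ be arbitrary, and let $\psi=0$, $\zeta=0$. There is an injective linear map $\Lambda:\R^{nm}\to\mathfrak V$, whose values are $C^\infty$ functions, with the following properties.
\begin{itemize}
\item[(i)] For every nonempty closed set $K\subset\R^{nm}$ there is $V\in C^\infty([0,T]\times\CC,\R)$ such that (\ref{eq33}) satisfies (H1, H2, H3) and the set of global solutions of $(P)$ is $\Lambda(K)$. When $K=\R^{nm}$, $V$ can be taken quadratic in $\phi$.
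\item[(ii)] There is a $C^\infty$ function $V$, quadratic in $\phi$, such that $D_2V$ is $k^2$-Lipschitz in $\phi$ and the second variation at the extremal $0$ is negative definite on $\Lambda(\R^{nm})$.
\end{itemize}
\end{theorem}

Consequently the Euler-Lagrange equation of \cite{BK} is a sufficient condition for all the Lagrangians satisfying (H1, H2) if and only if $T\le\tau$.

When $r\to0$, the numbers $T_j$ tend to the Sturm values $j\pi/k$. Thus the thresholds for the index pass to the limit. The maximal dimension of $\mathfrak E$ does not: it equals $nm$ for every $r>0$, and it is at most $n$ without delay. At the other end, $k\tau=\sqrt2+\arctan\sqrt2$ and $k\ell=2$ as soon as $kr\ge2$, so a longer memory has no further effect.
\vskip1mm
For (\ref{eq33}), (H2) holds when $D_2V$ is $k^2$-Lipschitz in $\phi$. With a weaker modulus of continuity, no finite bound remains.

\begin{theorem}\label{th33}
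Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(s)/s\to\infty$ as $s\to0$. Let $0<r<T$, $\psi=0$, $\zeta=0$. There is $V$ such that (\ref{eq33}) satisfies (H1),
$$\Vert D_2V(t,\phi)-D_2V(t,\bar\phi)\Vert_{\CC^*}\le\omega(\Vert\phi-\bar\phi\Vert)\quad\mbox{for all }t,\phi,\bar\phi,$$
and the set of global solutions of $(P)$ is homeomorphic to the Hilbert cube.
\end{theorem}

This applies to moduli such as $s\log(1/s)$ near $0$. For these, without delay, Osgood's theorem still says that $x'(0)$ determines the extremal.
\vskip1mm
Assumption (H2) is one-sided. By Theorem \ref{th32}(ii), the index bound stays exact under a two-sided Lipschitz bound. For the dimension of $\mathfrak E$ the size of the delay then matters, as the next statement shows.

\begin{proposition}\label{pr34}
Consider the Lagrangians (\ref{eq33}) which satisfy (H1) and for which $D_2V$ is $k^2$-Lipschitz in $\phi$.
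\begin{itemize}
\item[(i)] If $kr<2/e$, an extremal is determined by $x'(0)$.
\item[(ii)] If $kr>4$, $m\ge2$, $\psi=0$ and $\zeta=0$, then for one of these Lagrangians the solutions of $(P)$ form a vector space of dimension $n(m-2)$.
\end{itemize}
\end{proposition}

We do not claim that $2/e$ and $4$ are optimal. Our examples depend on $t$, and we do not determine the best bounds among autonomous Lagrangians.

\section{An inequality for the sliding maximum}
This section studies the functions which satisfy
\begin{equation}\label{eq41}
\int_0^T|h'(t)|^2dt\le k^2\int_0^T\Vert h_t\Vert^2dt.
\end{equation}
Replacing $h(t)$ by $h(t/k)$ changes $(k,r,T,T_j)$ into $(1,kr,kT,kT_j)$. So we may take $k=1$ in the proofs.

We begin with a vector-valued variant of the zigzag theorem of \cite{CFPTT}. The alternating signs are replaced by zeros.

\begin{lemma}\label{lem41}
Let $N\ge1$ and $a_1,\dots,a_N>0$. Let $\Gamma:\Sp^{n(N-1)}\to C^0([0,T],\R^n)$ be continuous and odd, and assume that each $\Gamma(\xi)$ is a nonzero function which vanishes at $0$ and $T$. Then there exist $h$ in the range of $\Gamma$, $\lambda>0$ and $0=s_0<\dots<s_N=T$ such that
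$$h(s_j)=0,\qquad\max_{[s_{j-1},s_j]}|h|=\lambda a_j\qquad(1\le j\le N).$$
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. For $h$ in the range of $\Gamma$, extended by zero, and $0\le s\le s'$, put
$$\Omega_h(s,s'):=\max_{[s,s']}|h|-\min_{[s,s']}|h|+\epsilon(s'-s).$$
This quantity is continuous in $(h,s,s')$ and strictly decreasing in $s$. As a function of $s'$ it increases strictly from $0$ to $\infty$. For $\lambda>0$, the equations $s_0=0$ and $\Omega_h(s_{j-1},s_j)=\lambda a_j$ therefore define $s_1,\dots,s_N$. Each of these numbers is continuous and strictly increasing in $\lambda$, with limits $0$ and $\infty$. So exactly one $\lambda$ gives $s_N=T$.

We have thus attached to $h$ the unique subdivision of $[0,T]$ for which the ratios $\Omega_h(s_{j-1},s_j)/a_j$ are equal. It is the same for $h$ and $-h$. It depends continuously on $h$, by uniqueness and because the set of weakly increasing subdivisions is compact. Hence the map
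$$\xi\mapsto\big(h(s_1),\dots,h(s_{N-1})\big)\in\R^{n(N-1)},\qquad h=\Gamma(\xi),$$
is continuous and odd, and it has a zero. At this zero, $h$ vanishes at all the $s_j$, and
$$\max_{[s_{j-1},s_j]}|h|+\epsilon(s_j-s_{j-1})=\lambda a_j.$$
Let $\epsilon\to0$ along a sequence for which $\xi$, $\lambda$ and the $s_j$ converge. In the limit $\lambda>0$, because $h\neq0$. This in turn forces $s_{j-1}<s_j$.
\end{proof}

The right heights are $a:=\sin\beta$ and $a_*:=\sin\beta_*$, where
$$\beta:=\arctan(2/\rho_2),\qquad\beta_*:=\arctan(2/\rho_1).$$
Note that $0<a\le a_*<1$.

\begin{lemma}\label{lem42}
Let $k=1$ and $0=s_0<\dots<s_N=T$. Let $u\in H^1_0((0,T),\R)$ be nonnegative, of class $C^1$ on $\{u>0\}$, and zero at each $s_j$. Assume that $a_j:=\max_{[s_{j-1},s_j]}u$ equals $a$ for $j<N$ and $a_*$ for $j=N$. Then, with $M(t):=\max_{[t-r,t]}u$,
\begin{equation}\label{eq42}
\int_0^T\big(u'(t)^2+1-M(t)^2\big)dt>T_N.
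\end{equation}
\end{lemma}
\begin{proof}
We write $I(s,s')$ for the integral in (\ref{eq42}) taken over $[s,s']$. Put $\Phi(c):=2\int_0^c\sqrt{1-s^2}\,ds$, so that $\Phi(\sin\alpha)=\alpha+\sin\alpha\cos\alpha$ for $0\le\alpha\le\pi/2$. We use three elementary facts:
\begin{equation}\label{eq43}
u'^2+1-u^2\ge|(\Phi\circ u)'|,\quad\mbox{with equality only if }|u'|=\sqrt{1-u^2};
\end{equation}
\begin{equation}\label{eq44}
\Phi(c)-c^2/d\le\arctan d\qquad(0\le c\le1,\ d>0);
\end{equation}
\begin{equation}\label{eq45}
q\cos^2\alpha+2\Phi(\sin\alpha)=q+\pi-2\arctan(q/2)\qquad(q>0,\ \alpha=\arctan(2/q)).
\end{equation}
The first is the device familiar from the Modica-Mortola energy. The left side of the second is maximal at $c=\sin(\arctan d)$. The third follows from $2\sin\alpha\cos\alpha=q\sin^2\alpha$.
\vskip1mm
\noindent{\it Reduction.} Choose $t_j\in(s_{j-1},s_j)$ with $u(t_j)=a_j$. Then $u'(t)\to0$ as $t\to t_1$. Replace $u(t)$ by $\max_{[s_{j-1},t]}u$ on $[s_{j-1},t_j]$, and by $\max_{[t,s_j]}u$ on $[t_j,s_j]$. This preserves the values at the $s_j$ and $t_j$, does not decrease $M$, and does not increase $|u'|$ a.e. So we may assume that $u$ is monotone on each of these intervals. Of the $C^1$ property we retain only that $|u'|<\cos\beta_*$ a.e. near $t_1$.
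\vskip1mm
\noindent{\it The first ascent.} On $[0,t_1]$ we have $M=u$, and (\ref{eq43}) is strict near $t_1$. Hence
\begin{equation}\label{eq46}
I(0,t_1)>\Phi(a_1).
\end{equation}

\noindent{\it Between two peaks.} Let $1\le j<N$. We claim that
\begin{equation}\label{eq47}
I(t_j,t_{j+1})\ge\ell+\Phi(a_{j+1})-\Phi(a_j).
\end{equation}
Choose $t^*\in(s_j,t_{j+1}]$ with $u(t^*)=a$. Then $u\le a$ on $[0,t^*]$, and $M=u$ on $[t^*,t_{j+1}]$. By (\ref{eq43}), $I(t^*,t_{j+1})\ge\Phi(a_{j+1})-\Phi(a)$. It remains to show that $I(t_j,t^*)\ge\ell$.

With $\Delta:=t^*-t_j$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq48}
I(t_j,t^*)\ge4a^2/\Delta+\Delta\cos^2\beta.
\end{equation}
If $r\ge2$, then $\beta=\pi/4$ and the right side is at least $2=\ell$. Suppose that $r<2$. We show that, for some $c\in[0,a]$,
\begin{equation}\label{eq49}
I(t_j,t^*)\ge r\cos^2\beta+2\Phi(a)-2\Phi(c)+4c^2/r.
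\end{equation}
If $\Delta\le r$, this holds with $c=a$, because the right side of (\ref{eq48}) decreases in $\Delta$ up to $2\tan\beta=4/r>r$.

If $\Delta>r$, consider $u(\sigma)-u(\sigma+r)$ on the nonempty interval
$$\max\{t_j,s_j-r\}\le\sigma\le\min\{s_j,t^*-r\}.$$
It is nonnegative at the left end and nonpositive at the right end. Choose a zero $\sigma$ and put $c:=u(\sigma)=u(\sigma+r)$. On $[\sigma,\sigma+r]$ we have $u\le c$, and this interval contains $s_j$. By monotonicity,
$$M(t)=\left\{\begin{array}{ll}a&\mbox{on }[t_j,t_j+r],\\ u(t-r)&\mbox{on }[t_j+r,\sigma+r],\\ u(t)&\mbox{on }[\sigma+r,t^*].\end{array}\right.$$
Therefore
$$I(t_j,t^*)=r\cos^2\beta+\int_{[t_j,\sigma]\cup[\sigma+r,t^*]}(u'^2+1-u^2)\,dt+\int_\sigma^{\sigma+r}u'^2dt,$$
and (\ref{eq49}) follows from (\ref{eq43}) and the Cauchy-Schwarz inequality.

By (\ref{eq44}) with $d=r/2$ and (\ref{eq45}) with $q=r$, the right side of (\ref{eq49}) is at least $r+\pi-4\arctan(r/2)=\ell$. This proves (\ref{eq47}).
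\vskip1mm
\noindent{\it The last descent.} We claim that
\begin{equation}\label{eq410}
I(t_N,T)\ge\tau-\Phi(a_*).
\end{equation}
With $\Delta:=T-t_N$ we have $I(t_N,T)\ge a_*^2/\Delta+\Delta\cos^2\beta_*$. If $r\ge\sqrt2$, then $\sin\beta_*\cos\beta_*=\sqrt2/3$ and $\tau=\sqrt2+\beta_*$. The lower bound is then at least $2\sqrt2/3=\tau-\Phi(a_*)$.

Suppose that $r<\sqrt2$. Then, for some $c\in[0,a_*]$,
$$I(t_N,T)\ge r\cos^2\beta_*+\Phi(a_*)-\Phi(c)+c^2/r.$$
Indeed, if $\Delta\le r$ we take $c=a_*$ and use $r<2/r=\tan\beta_*$ as above. If $\Delta>r$ we take $c=u(T-r)$. We have $M=a_*$ on $[t_N,t_N+r]$ and $M(t)=u(t-r)$ afterwards, and we apply (\ref{eq43}) on $[t_N,T-r]$ and the Cauchy-Schwarz inequality on $[T-r,T]$. Now (\ref{eq44}) with $d=r$ and (\ref{eq45}) with $q=r$ give (\ref{eq410}).
\vskip1mm
Adding (\ref{eq46}), (\ref{eq47}) and (\ref{eq410}), we get $I(0,T)>\tau+(N-1)\ell$.
\end{proof}

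\begin{lemma}\label{lem43}
There is no odd map $\Gamma:\Sp^{nm}\to\mathfrak V\setminus\{0\}$, continuous for the uniform norm, all of whose values satisfy (\ref{eq41}).
\end{lemma}
\begin{proof}
Take $k=1$ and $N=m+1$, so that $T\le T_N$. Given such a $\Gamma$, apply Lemma \ref{lem41} with the heights $a,\dots,a,a_*$. The function $u:=|h|/\lambda$ satisfies the assumptions of Lemma \ref{lem42}, with $|u'|\le|h'|/\lambda$ and $M(t)=\Vert h_t\Vert/\lambda$. Hence
$$\int_0^T\big(|h'(t)|^2-\Vert h_t\Vert^2\big)dt>\lambda^2(T_N-T)\ge0,$$
which contradicts (\ref{eq41}).
\end{proof}

The cases of equality in the proof of Lemma \ref{lem42} suggest the following functions.

\begin{lemma}\label{lem44}
For each $N\ge1$ there are nonzero Lipschitz functions $u_1,\dots,u_N:\R\to[0,\infty)$ and intervals $E_1,\dots,E_N\subset[0,T_N]$ with disjoint interiors, such that the sets $\{u_j>0\}$ are disjoint subintervals of $(0,T_N)$ and
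$$\int_\R u_j'^2\,dt\le k^2\int_{E_j}\Vert(u_j)_t\Vert^2dt\qquad(1\le j\le N).$$
\end{lemma}
\begin{proof}
Take $k=1$. For $0<\alpha<\pi/2$ and $0\le d\le\tan\alpha$, put $\gamma:=\arctan d$ and $L:=d+\alpha-\gamma$. Define $f=f_{d,\alpha}$ by $f(t):=t\cos\gamma$ on $[0,d]$ and $f(t):=\sin(t-d+\gamma)$ on $[d,L]$. This function is $C^1$ and increases from $0$ to $\sin\alpha$. An integration by parts gives
\begin{equation}\label{eq411}
\int_0^Lf'^2dt-\int_d^Lf^2dt=f(L)f'(L)=\sin\alpha\cos\alpha.
\end{equation}
Put $q_j:=\rho_2$ for $j<N$, $q_N:=\rho_1$, and $\alpha_j:=\arctan(2/q_j)$. Put $d_0:=0$, $d_j:=\rho_2/2$ for $0<j<N$, and $d_N:=\rho_1$. Since $\rho_2\le2$ and $\rho_1\le\sqrt2$, both $d_{j-1}$ and $d_j$ are at most $\tan\alpha_j$.

Starting from $s_0=0$, let $u_j$ consist of a translate of $f_{d_{j-1},\alpha_j}$ on an interval $[s_{j-1},t_j]$, followed by a reflected copy of $f_{d_j,\alpha_j}$ on an interval $[t_j,s_j]$. Let $u_j$ vanish elsewhere. Adding the lengths, we find
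$$s_N=2\sum_{j=1}^N\alpha_j+(N-1)\Big(\rho_2-2\arctan\frac{\rho_2}2\Big)+\rho_1-\arctan\rho_1=T_N.$$
The intervals $E_j:=[s_{j-1}+d_{j-1},\,s_j-d_j+q_j]$ are adjacent and fill $[0,T_N]$. Since $q_j\le r$, the norm $\Vert(u_j)_t\Vert$ is at least $u_j(t)$ for $t\le t_j$, at least $\sin\alpha_j$ on $[t_j,t_j+q_j]$, and at least $u_j(t-q_j)$ afterwards. So (\ref{eq411}) yields
$$\int_\R u_j'^2dt-\int_{E_j}\Vert(u_j)_t\Vert^2dt\le2\sin\alpha_j\cos\alpha_j-q_j\sin^2\alpha_j=0.$$
\end{proof}

\section{A degenerate quadratic criterion}
For a real function $g\in C_c^\infty((0,T))$, extended by zero, we write
$$\langle g,x\rangle:=\int_0^Tg(s)x(s)\,ds,\qquad A_g(t,\phi):=\int_{-r}^0g(t+\theta)\phi(\theta)\,d\theta.$$
The map $A_g:[0,T]\times\CC\to\R^n$ is $C^\infty$ and linear in $\phi$, and $|A_g(t,\phi)|\le\Vert g\Vert_{L^1}\Vert\phi\Vert$. Moreover $A_g(t,x_t)=\langle g,x\rangle$ whenever the support of $g$ lies in $[t-r,t]$.

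We call a family $(g_i)$ of such functions {\it short} when their supports lie in one compact set $Y\subset(0,T)$ of diameter less than $r$. There is then a probability density $\vartheta\in C_c^\infty((0,T))$ carried by the times $t$ for which $Y\subset[t-r,t]$. We call $\vartheta$ a {\it weight} for the family. For every function $G$ we have
\begin{equation}\label{eq51}
\int_0^T\vartheta(t)\,G\big((A_{g_i}(t,x_t))_i\big)dt=G\big((\langle g_i,x\rangle)_i\big).
\end{equation}

\begin{lemma}\label{lem51}
Assume that $m\ge1$. There exist $\kappa\in(0,k)$, two $C^\infty$ functions $V_+$ and $V_-$ on $[0,T]\times\CC$ which are nonnegative quadratic forms in $\phi$, a short family $(\eta_1,\dots,\eta_m)$, and a space $\mathfrak N\subset\mathfrak V$ of $C^\infty$ functions, such that:
\begin{itemize}
\item[(a)] $D_2V_+$ is $\kappa^2$-Lipschitz in $\phi$.
\item[(b)] $\mathcal Px:=(\langle\eta_i,x\rangle)_{1\le i\le m}$ is an isomorphism from $\mathfrak N$ onto $\R^{nm}$.
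\item[(c)] $\int_0^T(\frac12|x'|^2-V_+(t,x_t))dt$ is negative definite on $\mathfrak N$.
\item[(d)] $J_0(x):=\int_0^T(\frac12|x'|^2-V_+(t,x_t)+V_-(t,x_t))dt$ is nonnegative on $\mathfrak V$ and vanishes exactly on $\mathfrak N$.
\end{itemize}
\end{lemma}
\begin{proof}
{\it Step 1: strict inequalities.} Since $T_m(k,r)<T$ and $T_m$ is continuous in $k$, there is $k_0\in(0,k)$ with $T_m(k_0,r)<T$. Fix $\kappa\in(k_0,k)$. Apply Lemma \ref{lem44} with $k_0$ and $N=m$, and replace $u_j$ by $\max\{u_j-\epsilon,0\}$ with $\epsilon>0$ small. The $u_j$ then have disjoint compact supports in $(0,T)$, and for some $c\in(0,1)$,
\begin{equation}\label{eq52}
\int_0^Tu_j'^2dt<c^2\kappa^2\int_{E_j}\Vert(u_j)_t\Vert^2dt\qquad(1\le j\le m).
\end{equation}
Fix $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$ and $\int\chi=c$.
\vskip1mm
\noindent{\it Step 2: a grid.} Let $p$ be a large integer such that $\delta:=T/p$ satisfies $(m+2)\delta\le r$. For $1\le i\le p$ put
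\begin{equation}\label{eq53}
I_i:=((i-1)\delta,i\delta),\qquad\chi_i(t):=\chi(t/\delta-i+1),\qquad e_i:=\chi_i/\Vert\chi_i\Vert_{L^2}.
\end{equation}
The $e_i$ are orthonormal in $L^2$, and their common integral $\gamma$ satisfies $\gamma^2\ge c\delta$. For $1\le i<p$, let $\eta_i$ be a smooth probability density carried by an interval centered at $i\delta$, of length at most $\delta$, on which $\chi_1,\dots,\chi_p$ all vanish.

For a scalar $x\in C^1([0,T])$ vanishing at $0$ and $T$, set
$$y_i(x):=\int_0^Te_ix'dt=-\langle e_i',x\rangle,\qquad z_i(x):=\langle\eta_i,x\rangle,$$
$$w(x):=(y_1,z_1,y_2,z_2,\dots,z_{p-1},y_p)(x)\in\R^{2p-1}.$$
For $z\in\R^{p-1}$, with the convention $z_0=z_p=0$, let $h^z$ be the smooth function given by $h^z(0)=0$ and $(h^z)'=\gamma^{-1}\sum_i(z_i-z_{i-1})e_i$. Then
$$h^z(T)=0,\qquad z_i(h^z)=z_i,\qquad\gamma y_i(h^z)=z_i-z_{i-1}.$$

\noindent{\it Step 3: the potential $V_+$.} Let $\mathcal I_j$ be the set of the $i\ge3$ with $I_i\subset E_j$, and let $\mathcal I$ be the union of these disjoint sets. For $i\in\mathcal I_j$, let $\iota(i)$ maximize $u_j(l\delta)$ among the integers $l$ such that
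$$1\le l\le i-2,\qquad l\delta\ge(i+1)\delta-r.$$
The value $l=i-2$ is allowed, since $3\delta\le r$. For $t\in I_i$, the support of each such $\eta_l$ lies in $[t-r,t]$, and every point of $[t-r,t]\cap[0,T]$ is within $3\delta$ of such a node $l\delta$. As $u_j$ is Lipschitz, it follows that
\begin{equation}\label{eq54}
\delta\sum_{i\in\mathcal I_j}u_j(\iota(i)\delta)^2\longrightarrow\int_{E_j}\Vert(u_j)_t\Vert^2dt\qquad(p\to\infty).
\end{equation}
Define
$$V_+(t,\phi):=\frac{\kappa^2}2\sum_{i\in\mathcal I}\chi_i(t)\,|A_{\eta_{\iota(i)}}(t,\phi)|^2.$$
Since $\sum_i\chi_i\le1$ and $\Vert\eta_l\Vert_{L^1}=1$, assertion (a) holds. On $\R^{2p-1}$ consider the diagonal form
$$R(w):=\kappa^2c\delta\sum_{i\in\mathcal I}z_{\iota(i)}^2-\sum_{i=1}^py_i^2.$$
For scalar $x$ we have
\begin{equation}\label{eq55}
\int_0^T\big(x'^2-2V_+(t,x_t)\big)dt=\Big\Vert x'-\sum_iy_i(x)e_i\Big\Vert_{L^2}^2-R(w(x)).
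\end{equation}
Let $z^j:=(u_j(i\delta))_{1\le i<p}$. By the Cauchy-Schwarz inequality, $\sum_iy_i(h^{z^j})^2\le c^{-1}\int u_j'^2$. By (\ref{eq52}) and (\ref{eq54}), we can fix $p$ so large that $R(w(h^{z^j}))>0$ for every $j$, and that the vectors $w(h^{z^j})$ have disjoint supports. The form $z\mapsto R(w(h^z))$ is then positive definite on the span of $z^1,\dots,z^m$.

This property survives a small perturbation of the $z^j$. We choose one after which all the $m\times m$ minors of the matrix $(z^j_i)$ are nonzero, and we call $Z$ the resulting span. Any $m$ of the coordinates then form a coordinate system on $Z$.

Let $\mathfrak N$ be the space of the functions whose $n$ components belong to $\{h^z:z\in Z\}$. The family $(\eta_1,\dots,\eta_m)$ is short, and (b) holds. Summing (\ref{eq55}) over the components gives (c).
\vskip1mm
\noindent{\it Step 4: the potential $V_-$.} Let $Z_i\subset\R^{m+1}$ be the projection of $Z$ onto the coordinates $i,\dots,i+m$, and put
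$$S(w):=\sum_{i=1}^p(z_i-z_{i-1}-\gamma y_i)^2+\sum_{i=1}^{p-1-m}{\rm dist}\big((z_i,\dots,z_{i+m}),Z_i\big)^2.$$
This is a nonnegative quadratic form of band $2m$. If the second sum vanishes, each block of $m+1$ consecutive coordinates of $z$ comes from an element of $Z$. The elements for two successive blocks share $m$ coordinates, so they are equal, and $z\in Z$. Hence $\ker S=\{w(h^z):z\in Z\}$, and $R$ is positive definite on this space.

By Lemma \ref{lem22}, $R+\mu S=\sum_\alpha\lambda_\alpha^2$, where each $\lambda_\alpha$ involves at most $2m+1$ consecutive coordinates of $w$. So $\lambda_\alpha(w(x))=\langle g_\alpha,x\rangle$ for some $g_\alpha\in C_c^\infty((0,T))$ whose support has diameter at most $(m+1)\delta<r$. Let $\vartheta_\alpha$ be a weight for $g_\alpha$, and put
$$V_-(t,\phi):=\frac12\sum_\alpha\vartheta_\alpha(t)\,|A_{g_\alpha}(t,\phi)|^2.$$
By (\ref{eq51}) and (\ref{eq55}), for $x=(x^1,\dots,x^n)\in\mathfrak V$,
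$$2J_0(x)=\sum_{l=1}^n\Big(\Big\Vert(x^l)'-\sum_iy_i(x^l)e_i\Big\Vert_{L^2}^2+\mu S(w(x^l))\Big).$$
This is nonnegative, and it vanishes exactly when each $x^l$ equals some $h^z$ with $z\in Z$. This proves (d).
\end{proof}

\section{Proofs of the main results}
\begin{proof}[Proof of Theorem \ref{th31}]
For $x,y\in\mathfrak A$ and $h=x-y$, formula (\ref{eq21}) and (H2) give
\begin{equation}\label{eq61}
(DJ(x)-DJ(y))\cdot h\ge\int_0^T\big(|h'(t)|^2-k^2\Vert h_t\Vert^2\big)dt.
\end{equation}
In particular, the difference of two extremals satisfies (\ref{eq41}).
\vskip1mm
(i) Here $m=0$, and Lemma \ref{lem43} says that no nonzero $h\in\mathfrak V$ satisfies (\ref{eq41}). By (\ref{eq61}), $DJ$ is strictly monotone on $\mathfrak A$, so $J$ is strictly convex there.
\vskip1mm
(ii) If $f:\Sp^{nm}\to\mathfrak E$ were continuous and injective, the map $\Gamma(\xi):=f(\xi)-f(-\xi)$ would contradict Lemma \ref{lem43}.
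\vskip1mm
(iii) By (H2) and (H3), $Q_x(h,h)$ is at least the right side of (\ref{eq61}). The unit sphere of a subspace of dimension $nm+1$ on which $Q_x(h,h)\le0$ would contradict Lemma \ref{lem43}.
\vskip1mm
(iv) Let $\mathfrak K:=\{h\in\mathfrak H:Q_x(h,g)=0\mbox{ for all }g\in\mathfrak V\}$. For $h\in\mathfrak K$, apply Lemma \ref{lem21} to the two components of
$$(L(t),p(t)):=D^2F[t]\big((h_t,h'(t)),\cdot\big)\in\CC^*\times\R^n.$$
It shows that $p$ is a.e. equal to a continuous function. Now $p(t)$ is the sum of $D_3^2F[t]h'(t)$ and of a continuous function. The matrix $D_3^2F[t]$ is continuous in $t$, and it is at least the identity by (H2). Hence $h\in\mathfrak V$. By (iii), $\dim\mathfrak K\le nm$.

Let $\Pi$ be the orthogonal projection of $L^2((0,T),\R^n)$ onto $\mathfrak K$. We claim that there are a constant $C$ and a neighborhood $U$ of $x$ in $\mathfrak X$ such that
\begin{equation}\label{eq62}
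\Vert y-z\Vert_{\mathfrak H}\le C\Vert\Pi(y-z)\Vert_{L^2}\qquad(y,z\in\mathfrak E\cap U).
\end{equation}
Otherwise there are extremals $y^j\ne z^j$, tending to $x$ in $\mathfrak X$, such that the functions $h^j:=(y^j-z^j)/\Vert y^j-z^j\Vert_{\mathfrak H}$ satisfy $\Pi h^j\to0$. Along a subsequence, $h^j$ converges to some $h$, weakly in $\mathfrak H$ and uniformly, and $\Pi h=0$. For $g\in\mathfrak V$, the equality $DJ(y^j)\cdot g=DJ(z^j)\cdot g$ gives
$$\int_0^1Q_{z^j+s(y^j-z^j)}(h^j,g)\,ds=0.$$
The set $\{(t,x_t,x'(t)):t\in[0,T]\}$ is compact and $D^2F$ is continuous. Hence the forms in this integral tend to $Q_x$ in norm, uniformly in $s$. So $h\in\mathfrak K$, and $h=\Pi h=0$. But (\ref{eq41}) gives $1\le k^2\int_0^T\Vert h^j_t\Vert^2dt$, and the right side tends to $0$. This contradiction proves (\ref{eq62}).

Since $\Vert\Pi g\Vert_{L^2}\le\sqrt T\max|g|\le T\Vert g\Vert_{\mathfrak H}$ for $g\in\mathfrak H$, the map $\Pi$ is bi-Lipschitz on $\mathfrak E\cap U$ for the uniform distance. As $\mathfrak X$ is separable, countably many such neighborhoods cover $\mathfrak E$. This gives the bound on the Hausdorff dimension.
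\end{proof}

\begin{proof}[Proof of Theorem \ref{th32}]
Here $\mathfrak A=\mathfrak V$. If $m=0$ we take $V=0$. Otherwise we use Lemma \ref{lem51}, and we let $\Lambda$ be the inverse of $\mathcal P:\mathfrak N\to\R^{nm}$. Assertion (ii) holds with $V=V_+$, by (a) and (c).

For (i), choose $f\in C^\infty(\R^{nm},[0,\infty))$ with bounded second derivatives and with zero set $K$. For instance, write the complement of $K$ as a countable union of open balls, and add bump functions of these balls with rapidly decreasing positive coefficients. When $K=\R^{nm}$, $f=0$. Let $\vartheta$ be a weight for $(\eta_1,\dots,\eta_m)$, and for $\epsilon>0$ put
$$V:=V_+-V_--\epsilon\,\vartheta(t)f(A_{\eta_1},\dots,A_{\eta_m}).$$
This function is $C^\infty$. Since $V_-$ is convex in $\phi$, the second differential of $V$ in a direction $\phi$ is at most $(\kappa^2+C\epsilon)\Vert\phi\Vert^2$, where $C$ does not depend on $\epsilon$. So (H2) holds for small $\epsilon$. By (\ref{eq51}),
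$$J(x)=J_0(x)+\epsilon f(\mathcal Px).$$
By (b) and (d), $J$ is nonnegative and vanishes exactly on $\Lambda(K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th33}]
We may take $n=1$, since in general we can let $V$ depend on the first component only. Choose a short family $(b_j)_{j\ge1}$ which is orthonormal in $L^2$ and satisfies $\int b_j=0$, and a weight $\vartheta$ for it. Put $C_j:=\Vert b_j'\Vert_{L^1}$, so that $\max|b_j|\le C_j$, and put $B:=\max\vartheta$.

Choose $s_j\in(0,1]$ such that $BC_j^2s\le2^{-j}\omega(s)$ for $0\le s\le s_j$. Then choose $\epsilon_j>0$ such that $2BC_j\epsilon_j\le2^{-j}\omega(s_j)$. We have $\sum_jC_j\epsilon_j<\infty$ and
\begin{equation}\label{eq63}
B\sum_jC_j\min\{2\epsilon_j,C_js\}\le\omega(s)\qquad(s\ge0).
\end{equation}
The function $G_j(y):=\frac12y^2-\frac12{\rm dist}(y,[-\epsilon_j,\epsilon_j])^2$ is $C^1$, and $G_j'$ is $1$-Lipschitz and bounded by $\epsilon_j$. Put
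$$V(t,\phi):=\vartheta(t)\sum_jG_j\big(-A_{b_j'}(t,\phi)\big).$$
This series converges uniformly on bounded sets, and the series of the differentials in $\phi$ converges uniformly. So (H1) holds, and (\ref{eq63}) gives the required modulus. With $y_j:=\int b_jx'$, formula (\ref{eq51}) yields
$$2J(x)=\Big\Vert x'-\sum_jy_jb_j\Big\Vert_{L^2}^2+\sum_j{\rm dist}(y_j,[-\epsilon_j,\epsilon_j])^2.$$
Thus $J\ge0$, with equality exactly when $x'=\sum_jy_jb_j$ and $|y_j|\le\epsilon_j$ for all $j$. These series converge uniformly in $t$ and in $(y_j)$, and they have integral zero. They therefore define a continuous injection of the compact cube $\prod_j[-\epsilon_j,\epsilon_j]$ into $\mathfrak V$, whose range is the set of solutions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr34}]
(i) We use an exponential weight, as in Ryabov's theory of small delays \cite{Dr}. Let $x,y\in\mathfrak E$ with $x'(0)=y'(0)$. Put $h:=x-y$ and $B:=\max_{[0,T]}e^{-2t/r}|h(t)|$. Apply Lemma \ref{lem21} with $p=h'$ and $L(s)=D_2V(s,y_s)-D_2V(s,x_s)$. As $L(s)$ is carried by $[-r,0]$, we obtain
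$$|h'(t)|=|\nu((0,t])|\le k^2\int_0^{\min\{t+r,T\}}\Vert h_s\Vert\,ds\le k^2B\,\frac r2\,e^2e^{2t/r}.$$
One more integration gives $B\le(ker/2)^2B$. Hence $B=0$.
\vskip1mm
(ii) Since $T>T_m>2m/k$ and $kr>4$, there is $\delta>2/k$ with $m\delta\le T$ and $2\delta\le r$. Let $\chi\in C_c^\infty((0,1))$ rise monotonically to $1$ and then fall monotonically, and put $c:=\int\chi$. We can choose $\chi$ so that $k^2\delta^2c\int\chi^2\ge4$. With the notation (\ref{eq53}), set
$$V(t,\phi):=\frac1{2c\delta}\sum_{i=1}^{m-1}\chi_{i+1}(t)\,|A_{e_i'}(t,\phi)|^2.$$
Since $\Vert e_i'\Vert_{L^1}^2=4/(\delta\int\chi^2)$, the map $D_2V$ is $k^2$-Lipschitz in $\phi$. For $t\in I_{i+1}$ we have $I_i\subset[t-r,t]$, so
$$2J(x)=\int_0^T|x'|^2dt-\sum_{i=1}^{m-1}\Big|\int_0^Te_ix'dt\Big|^2.$$
By Bessel's inequality, the solutions are the functions with $x_0=0$ and $x'=\sum_{i<m}y_ie_i$, where $y_i\in\R^n$ and $\sum_iy_i=0$. They form a vector space of dimension $n(m-2)$.
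\end{proof}

\end{document}
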